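# Deciding Validity in All Finite Vocabularies: Deontic Action Logic and Guarded Negation under Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Castro and Maibaum's deontic action logic DPL is *globally valid* if it is valid in every finite vocabulary of actions. We study this notion for an extension of DPL with fixpoints and with composition, intersection, converse and relative complement of compound actions. Outside tests, complemented actions must move forward, and iteration may not occur under intersection or complement. Validity in any fixed vocabulary with at least two actions is undecidable for this logic. We prove that global validity is nevertheless 2EXPTIME-complete, and that doubly exponentially many fresh actions are sufficient and, in the worst case, necessary. The method also applies to the whole of guarded negation fixpoint logic over relational signatures. A sentence of that logic with a locally finite model has a model of at most triply exponential degree, and the existence of such a model is 2EXPTIME-complete.

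## 1 Introduction

The specification of a component mentions only a few actions, while the systems in which the component runs may have many more. One would like to prove properties that hold whichever actions are added. Castro and Maibaum [9] made this precise for their deontic action logic DPL [8], whose vocabularies are finite. They separate *local* validity, in one vocabulary, from *global* validity, in all of them, and they reduce the second to the first by adding linearly many fresh actions.

The actions of DPL are boolean combinations of single steps, so one successor for each existential subformula is enough. This fails once actions can be composed and then complemented, and once termination can be expressed. A witness for one transition may then be another transition from the same state, which needs a witness in turn. The process need not stop, whereas a finite vocabulary bounds the branching of every state. Global validity thus becomes validity over structures whose branching has *some* finite bound. It differs both from validity over arbitrary structures and from validity over finite ones.

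In this paper we decide this problem for a logic μDPL with fixpoints and compound actions, subject to the restrictions on complement and iteration given in section 2. Local validity is undecidable in every vocabulary with at least two actions (Theorem 5), but global validity is 2EXPTIME-complete (Theorem 6). A doubly exponential number of fresh actions suffices (Corollary 2), and this is optimal (Theorem 7).

The proof works for relations of any arity, and it settles the corresponding question for guarded negation fixpoint logic, GNFP [2]. Every relational GNFP sentence with a locally finite model has a model of bounded degree (Corollary 1), and the existence of such a model is 2EXPTIME-complete. Satisfiability of GNFP was known to be decidable over arbitrary structures and over finite ones. To our knowledge, the locally finite case had not been decided even for guarded fixpoint logic.

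Section 2 presents the logics and a normal form. Section 3 introduces tableaux for this normal form. Section 4 turns an open tableau into a model of bounded degree and derives the bound on vocabularies. Section 5 contains the complexity results and some examples.

## 2 Background

We write $\exp_2(n)=2^{2^n}$ and $\exp_3(n)=2^{\exp_2(n)}$.

A vocabulary $V=\langle\Delta_0,\Phi_0\rangle$ has a finite set $\Delta_0$ of primitive actions and an infinite set $\Phi_0$ of propositions. Action terms $\alpha$ are boolean terms over $\Delta_0$, with top element $\mathbf U$.

**Definition 1 ([9]).** A *$V$-structure* consists of:

- a set of worlds and a non-empty set $\mathcal E$ of events;
- transitions $w\xrightarrow{e}w'$, with at most one $w'$ for each $w$ and $e$;
- a classification of the events, at each world, as *permitted* or *forbidden*;
- an interpretation of propositions as sets of worlds and of primitive actions as sets of events.

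Let $\mathrm{act}(e)$ be the set of primitive actions containing $e$. We require that $\mathrm{act}(e)\neq\emptyset$, that each singleton is $\mathrm{act}(e)$ for at most one $e$, and that $\mathrm{act}(e')\supseteq\mathrm{act}(e)$ implies $e'=e$ when $|\mathrm{act}(e)|\ge2$.

These requirements imply $|\mathcal E|<2^{|\Delta_0|}$. They hold whenever the sets $\mathrm{act}(e)$ are non-empty and pairwise incomparable.

Action terms denote sets of events. The formula $\mathsf P(\alpha)$ says that every event of $\alpha$ is permitted at the current world, and $\mathsf P_w(\alpha)$ that some event of $\alpha$ is. The formula $\alpha=\beta$ says that the two terms denote the same set.

The logic μDPL has forward actions $\xi$, programs $\pi$ and formulae $\varphi$:

$$
\begin{aligned}
\xi&::=\alpha\mid\alpha^+\mid\alpha^-\mid\xi;\xi\mid\xi\cup\xi\mid\xi\cap\xi\mid{\sim}\xi\mid\varphi?;\xi\mid\xi;\varphi?\\
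\pi&::=\xi\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi\cap\pi\mid\pi^{\smile}\\
\varphi&::=p\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\pi\rangle\varphi\mid\mathsf P(\alpha)\mid\mathsf P_w(\alpha)\mid\alpha=\alpha\mid\mu Z.\varphi
\end{aligned}
$$

In $\mu Z.\varphi$, each occurrence of $Z$ lies under an even number of the symbols $\neg$ and $\sim$.

The program $\alpha$ relates $w$ to $w'$ if some event of $\alpha$ leads from $w$ to $w'$. For $\alpha^+$ the event must be permitted at $w$, and for $\alpha^-$ forbidden. This allows norms on sequences in the style of [20]. The *relative complement* ${\sim}\xi$ consists of the pairs related by $\mathbf U$ and not by $\xi$. The other operators have their usual relational meaning. Iteration is available as an abbreviation: $[\pi^*]\varphi$ stands for $\nu Z.(\varphi\wedge[\pi]Z)$.

A formula is *globally satisfiable* if it holds at some world of some $V$-structure, for some vocabulary $V$ containing its symbols. It is *globally valid* if its negation is not globally satisfiable.

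The formulae of GNFP, over a finite relational signature, are built from relational atoms, equalities and atoms $Z(\bar x)$ using $\wedge$, $\vee$, $\exists$ and two further constructs:

- $\gamma\wedge\neg\psi$, where $\gamma$ is a relational atom or an equality containing the free variables of $\psi$;
- $[\mathrm{lfp}_{Z,\bar z}\ \mathrm{gdd}(\bar z)\wedge\psi](\bar x)$, where $\psi$ is positive in $Z$ and has no free first-order variables besides $\bar z$.

Here $\mathrm{gdd}(\bar z)$ says that the components of $\bar z$ are all equal or all occur in one fact. A structure is *locally finite* if each element occurs in finitely many facts.

To treat both logics together, we let each relation symbol have a designated set of *source* places. The *degree* of an element is the number of facts in which it is a source. A structure is *finitely branching* if all degrees are finite. For GNFP every place will be a source. For μDPL the only source of a transition will be its starting world.

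**Definition 2.** A *system* is a finite set of *predicates* $X(\bar x)$, with a nullary initial predicate $X_0$. Each predicate has:

- an *owner*, Verifier or Falsifier, and a *priority* $\Omega(X)\in\mathbb N$;
- if its arity is at least 2, a *guard* $\gamma_X(\bar x)$, which is a relational atom whose variables are exactly $\bar x$;
- finitely many *moves*. A move is a finite set of relational atoms, equalities and predicate atoms, in $\bar x$ and further variables. It contains the guard of each of its predicate atoms of arity at least 2.

A variable of $\gamma_X$ is *passive* if it occupies no source place of $\gamma_X$. The system is *forward* if, in the moves of each of Verifier's predicates, no passive variable of that predicate occurs in a source place or in an equality.

A system defines a game on each structure. At $X(\bar a)$ the owner chooses a move, and values for its further variables that make its relational atoms and equalities true. The opponent then chooses one of its predicate atoms, and play continues there. A player who cannot choose loses. Verifier wins an infinite play if the least priority occurring infinitely often is even. The structure is a *model* if she wins from $X_0$.

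Throughout, $s$ bounds the size of the system, including its signature and priorities. The number $k\ge2$ bounds all arities and the numbers of variables and of atoms in a move, counting $\bar x$.

**Lemma 1.** *Every GNFP sentence $\varphi$ translates, in exponential time, into a system with the same models and with $k$ polynomial in $|\varphi|$.*

**Proof.** Rename bound variables apart. Take $X_0$ for the sentence itself. For each subformula $\gamma\wedge\neg\psi$, take a predicate $X_\psi$ on the variables of $\gamma$, guarded by $\gamma$. If $\gamma$ is an equality, identify its variables and make $X_\psi$ unary. For each fixpoint variable $Z$, take one predicate for each way of witnessing $\mathrm{gdd}(\bar z)$ by an atom, on the variables of that atom. For unary $Z$, a single unary predicate suffices.

Each predicate thus stands for a formula: the sentence, some $\psi$, or the body of a fixpoint. Verifier owns it if that formula lies under an even number of negations, and Falsifier otherwise.

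In that formula, replace each outermost $\gamma\wedge\neg\psi$ by $\gamma\wedge X_\psi$. Replace each outermost fixpoint formula or atom $Z(\bar x)$ by the disjunction, over the possible witnesses, of the statement that $\bar x$ has such a witness and the corresponding predicate holds of it. The moves are the disjuncts of the disjunctive normal form of the result.

A fixpoint at nesting depth $i$ gets priority $2i+1$ if Verifier owns it and $2i$ otherwise. The remaining predicates get a larger priority. The resulting game is the usual evaluation game of fixpoint logic [15], with each block of choices for $\exists$, $\vee$ and $\wedge$ made in one round. ∎

We use three standard facts. Parity games on arbitrary graphs with finitely many priorities are determined, with uniform positional winning strategies [24]. Finite parity games with $n$ positions and $c$ priorities can be solved in time $n^{O(c)}$. A Büchi word automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [21].

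### 2.1 Related Logics

Relative complement was advocated for action logics by Broersen [7]. In the one-step form used here it is a guarded negation. Over arbitrary structures, satisfiability is decidable for guarded fixpoint logic [16], for GNFP [2], and for dynamic logic with intersection and converse [13]. With deterministic atomic programs, intersection makes dynamic logic undecidable [17].

For finite structures, Bojańczyk [6] treated the two-way μ-calculus by bounding the ordinal signatures of [23] on regular trees. His result was lifted to guarded fixpoint logic [1] and to GNFP [2], using the covers that Bárány, Gottlob and Otto [3] developed from Rosati's finite chase [22]. Bednarczyk and Swoboda [4] follow a similar plan for a fragment of dynamic logic with loops. These are the closest precursors of our work. In our setting the model may have to be infinite, with unbounded signatures, so that only its neighbourhoods can be made finite.

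We borrow two further ideas. Recording only the relative order of numbers is standard for logics with integer constraints [18, 12]. Identifying elements whose histories agree up to a fixed depth comes from [22, 3], and we prove the version we need.

## 3 A Tableaux System for Finite Branching

Fix a forward system. The *components* of a set of atoms are the classes of the equivalence generated by sharing a variable. In particular, a ground atom is a component by itself.

A *position over* a set $B$ is either a ground atom with arguments in $B$, or a connected set of non-ground atoms obtained from part of one of Falsifier's moves by replacing some variables with elements of $B$. A ground predicate atom has the priority of its predicate. All other positions have an even priority larger than $s$.

A *mark* is a pair $(u,p)$, where $u$ is a position and $p\le s$ is odd. There are at most
$$m=3s^2(2k+2)^k$$
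marks over a set of $k$ elements.

Suppose that $W$ is a set of positions whose marks are totally preordered. We say that $u$ *dominates* $u'$ if both lie in $W$ and $(u,p)\ge(u',p)$ for every mark $(u,p)$ with $p\le\Omega(u)$, strictly when $p=\Omega(u)$. Intuitively, $W$ holds the positions that Verifier claims to win, and the preorder measures her progress. For a non-ground position, her claim is that Falsifier cannot instantiate it successfully.

A *tableau* is a rooted tree describing one candidate model. Each node $v$ has a *bag* $B_v$ of at most $k$ elements, a set $F_v$ of facts over $B_v$, a set $W_v$ of positions over $B_v$, and a total preorder on the marks of these positions.

Each node $v$ other than the root also has a *goal* $X(\bar a)\in W_v$, owned by Verifier. The elements *active* at $v$ are the argument of the goal if $X$ is unary, and the sources of $\gamma_X(\bar a)$ if $X$ has a guard. No element is active at the root or under a nullary goal. The following rules must hold.

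- **(R1)** $W_v$ contains no fact of $F_v$ and no equality $a=a$.
- **(R2)** If Falsifier owns $X(\bar a)\in W_v$ and $\Gamma$ is a move of $X$, then $X(\bar a)$ dominates a component of $\Gamma[\bar a/\bar x]$.
- **(R3)** If $u\in W_v$ is non-ground and $\theta$ replaces some of its variables with elements of $B_v$, then $u$ dominates a component of $u\theta$.
- **(R4)** The root has one element, no facts, and $X_0$ among its positions. Any other node $v$ shares with its parent exactly the arguments of its goal, and the two nodes agree on $W$ and on the preorder over these. The remaining elements of a bag are new, and we say that they are *born* there.
- **(R5)** If $v$ has goal $X(\bar a)$, then some move of $X$ has an instance over $B_v$, extending $\bar x\mapsto\bar a$, whose equalities are true, whose relational atoms form $F_v$, and whose predicate atoms are dominated by $X(\bar a)$. Every source of a fact of $F_v$ is active or born at $v$.
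- **(R6)** The children of $v$ correspond, through their goals, to the following atoms of $W_v$ owned by Verifier: those whose guard is in $F_v$, the unary ones whose argument is born at $v$, and the nullary ones if $v$ is the root.

By (R4), the nodes containing a given element are connected, and membership of a position in $W_v$ is the same at all nodes containing its elements. We therefore simply write $W$. By (R5) and (R6),

$$\text{an element active at a child of } v \text{ is active or born at } v. \tag{1}$$

A *thread* is a sequence of pairs $(v,t)$, where $t$ is a mark at $v$. Each step either goes to a child and keeps the mark, or stays at the node and passes from $t$ to a mark $t'$. The thread is *descending* if all steps of the second kind have $t\ge t'$, and *ascending* if they all have $t\le t'$. A step is *strict* if its inequality is.

A branch is *closed* in either of two cases:

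- **(a)** it carries a descending thread with infinitely many strict steps;
- **(b)** it carries an ascending thread with infinitely many strict steps, and some element is active at all but finitely many of its nodes.

A tableau is *open* if none of its branches is closed. Condition (a) is the usual one for least fixpoints. Condition (b) accounts for finite branching.

**Theorem 1.** *A forward system with a finitely branching model has an open tableau.*

**Proof.** Let $\mathfrak A$ be the model. We refine its game to one on all positions over $\mathfrak A$.

- Rounds at Verifier's predicates are unchanged.
- At one of Falsifier's atoms $X(\bar a)$, he chooses a move $\Gamma$ and she chooses a component of $\Gamma[\bar a/\bar x]$.
- At a non-ground $u$, he chooses a partial substitution $\theta$ and she chooses a component of $u\theta$.
- At a ground relational atom or equality, she wins exactly if it is false.

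Verifier wins this game from $X_0$. Otherwise Falsifier has a winning strategy, which he can use in the original game as follows. At each of his predicates, he runs the strategy against all her choices of components until ground atoms are reached. This terminates because non-ground positions have even priority. Different components have disjoint variables, so his substitutions combine into a legal instance of a move. Each predicate atom of this instance is reached by a play following his strategy. Hence he wins the original game, a contradiction.

Fix a positional strategy for Verifier on her winning region $W^{\mathfrak A}$. For $u\in W^{\mathfrak A}$, write $u\to u'$ if one round following this strategy can lead from $u$ to $u'$. For odd $p$, put $u'$ below $u$ if there is a path from $u$ to $u'$ on which the least priority, ignoring the last position, is $p$. This relation is well founded because the strategy wins. Let $\mathrm{rk}(u,p)$ be the ordinal rank of $u$ in it. When marks are compared by rank, $u\to u'$ implies that $u$ dominates $u'$.

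We build the tableau from the root down, together with a map $h$ from its elements to $\mathfrak A$. The sets $W_v$ and the preorders are pulled back along $h$. We maintain that $h$ sends facts to true facts, which gives (R1)–(R3). We also maintain that, for each node, $h$ is injective on the elements active or born there. The element of the root is mapped arbitrarily.

Consider a child with goal $X(\bar a)$. By (1), $h$ is injective on its active elements. The strategy at $X(h\bar a)$ gives a move and values for its further variables. Send a further variable with value $c$ to the active element with image $c$, if there is one. Otherwise send it to a new element with image $c$, using one new element for each such $c$. The system is forward, so every variable in an equality or in a source place is sent to an active or new element. This gives (R5).

No branch satisfies (a), since ranks are ordinals. Suppose that $e$ is active at almost all nodes of a branch. The image of the goal of such a node is a unary atom on $h(e)$, or an atom guarded by a fact with source $h(e)$. There are finitely many of these. So the marks with which a thread enters these nodes have finitely many ranks, and (b) fails. ∎

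**Theorem 2.** *The existence of an open tableau is decidable in time $2^{\mathrm{poly}(m)}$. If one exists, then one exists with at most $N=2^{\mathrm{poly}(m)}$ subtrees up to isomorphism.*

**Proof.** Name the elements of each bag by numbers from $1,\dots,k$. A node then has one of $2^{\mathrm{poly}(m)}$ descriptions, and its goal determines how its names correspond to those of its parent.

Let one player choose descriptions obeying the rules, while the other repeatedly chooses one of the goals required by (R6). A player who is stuck loses, and the first player wins an infinite play if the branch produced is not closed. Her winning strategies are the open tableaux.

A Büchi automaton with $O(km)$ states recognizes closed branches by guessing a thread and, for (b), an element. Determinize it and form the product with the game. The result is a parity game with $2^{\mathrm{poly}(m)}$ positions and $\mathrm{poly}(m)$ priorities. Solving it gives the first assertion, and a positional winning strategy gives the second. ∎

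## 4 Completeness with respect to bounded branching and language extension

Fix an open tableau with at most $N$ subtrees. Its own facts may give an element infinite degree. We first replace its preorders by ordinals that take few values near each element, and then fold it.

We partition the nodes into *regions*. The root is the *top* of a region. The region with top $v$ consists of $v$ and of those descendants that have an active element in common with $v$. By (1), such an element is active along the whole path from $v$ to the descendant, so regions are connected. A node outside a region whose parent is inside it is an *exit* of the region. Every exit is the top of a new region. Using (1) again, we obtain:

$$\text{an element born in a region } R \text{ is active only in } R \text{ and in the regions of the exits of } R. \tag{2}$$

Put $L=Nkm$ and $H=(m+1)(L+1)^L$.

**Theorem 3.** *There is a map $\rho$ from marks to ordinals that induces the preorder of every node and takes at most $H$ values on each region.*

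**Proof.** Every descending thread has fewer than $L$ strict steps. Otherwise it contains two pairs, separated by a strict step, whose subtrees are isomorphic by a map sending one mark to the other. We may take this map to preserve the names used in Theorem 2. The two nodes are then different, since no mark is strictly below itself. Repeating the segment between them gives a branch closed by (a).

Likewise, every ascending thread inside a region has fewer than $L$ strict steps. If the thread moves down at all, some element is active all along it. We require the isomorphism to preserve this element too, and obtain a branch closed by (b).

Let $d_v(t)<L$ be the largest number of strict steps of a descending thread starting at $(v,t)$. This number is constant on each class of equivalent marks of $v$, and increases strictly from one class to the next. Also $d_w(t)\le d_v(t)$ if $w$ is a child of $v$ and $t$ is a mark of both.

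We define $\rho$ from the root down. At each node $v$, equivalent marks receive the same value, and we maintain

$$\omega^{d_v(t)}\le\rho(t),\qquad\rho(t')+\omega^{d_v(t)}\le\rho(t)\quad\text{whenever } t'<t. \tag{3}$$

Call a class of $v$ *old* if it contains a mark of the parent. Old classes already have values, and these satisfy (3) among themselves. Treat the other classes in increasing order. The class of $t$ receives the value $\beta+\omega^{d_v(t)}$, where $\beta$ is the value of the preceding class, or $0$ if there is none.

It remains to check (3) when $t$ is in an old class and $t'$ is in the class just before it. Let $\beta$ be the value of the nearest old class below $t$, or $0$ if there is none. Then $\rho(t')$ is $\beta$ plus finitely many powers $\omega^d$ with $d<d_v(t)$. These are absorbed by $\omega^{d_v(t)}$, so
$$\rho(t')+\omega^{d_v(t)}=\beta+\omega^{d_v(t)}\le\rho(t).$$
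Hence (3) holds, and $\rho$ induces the preorders.

Now take a mark in the region with top $v$, and trace the definition of its value backwards. From an old class go to the parent, and from any other class go to the preceding one. Stop on reaching $v$, or when there is no preceding class. This writes the value as
$$\beta+\omega^{d_1}+\dots+\omega^{d_n},$$
where $\beta$ is $0$ or a value at $v$, and each $d_i<L$. Read forwards, the trace is an ascending thread in the region with at least $n-1$ strict steps. So $n\le L$, and there are at most $H$ such values. ∎

**Theorem 4.** *A forward system with an open tableau has a model in which every degree is at most $\exp_2(\mathrm{poly}(m))$.*

**Proof.** Take the tableau of Theorem 2 and the map $\rho$ of Theorem 3.

*Step 1: colours.* Order the elements born at each node. Call $y$ *older* than $x$ if it is born at a proper ancestor of the birth node of $x$, or at the same node and earlier. Let $f_0(x)=x,f_1(x),\dots,f_{k-1}(x)$ list, with repetitions allowed, $x$ and the older elements of the bag where $x$ is born. Since the nodes containing an element are connected,

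$$\text{if } x \text{ is the youngest element of a subset of a bag, each element of that subset is some } f_i(x). \tag{4}$$

Put $r=k^3+k+1$. Let $\mathrm{Anc}(x)$ be the set of elements obtained from $x$ by at most $r$ applications of the maps $f_i$. It has at most $k^r$ members. Going from older to younger elements, give each $x$ a number in $\{1,\dots,k^r\}$ that differs from the numbers of the other members of $\mathrm{Anc}(x)$.

Then all members of $\mathrm{Anc}(x)$ have different numbers. Indeed, let $y,z\in\mathrm{Anc}(x)$ with $z$ older than $y$. On a sequence of at most $r$ applications leading from $x$ to $z$, consider the first element strictly older than $y$. By connectedness it lies in the bag where $y$ is born, so it is some $f_i(y)$. Thus $z\in\mathrm{Anc}(y)$.

The *colour* of $x$ records:

- its number and the region where it is born;
- the equalities among $f_0(x),\dots,f_{k-1}(x)$;
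- which positions over these elements lie in $W$, and the values of $\rho$ on their marks, with each element referred to by its index.

Write $x\sim_jy$ if every composition of at most $j$ of the maps $f_i$ sends $x$ and $y$ to elements of the same colour. For $j\ge1$, $x\sim_jy$ implies $f_i(x)\sim_{j-1}f_i(y)$.

*Step 2: passing to quotients.* Let $1\le j\le r$. The quotient map of $\sim_j$ is injective on each bag, by (4).

Suppose that the tuples $\bar a$ and $\bar b$ each lie in a bag, and that $a_i\sim_jb_i$ for all $i$. Let $a_1$, say, be the youngest element of $\bar a$, and write $a_i=f_{c_i}(a_1)$. Then $f_{c_i}(b_1)$ and $b_i$ have the same colour. Both belong to $\mathrm{Anc}(b)$, where $b$ is the youngest element of $\bar b$, so they are equal. Since $a_1$ and $b_1$ have the same colour, corresponding positions over $\bar a$ and $\bar b$ agree on $W$ and $\rho$.

Call a set of $\sim_j$-classes *visible* if it is the image of a subset of a bag. We have shown that $W$, $\rho$ and domination are well defined for positions over visible sets. They are preserved in passing from $\sim_r$ to $\sim_j$. Rules (R2) and (R3) hold over each visible set.

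*Step 3: small sets are tree-like.* Let $Y$ be a set of at most $k$ classes of $\sim_r$. We claim that, for some $1\le j\le r$, there is a tree of visible sets of $\sim_j$-classes with two properties:

- the sets containing a given class are connected;
- the image of every visible subset of $Y$ is contained in one of the sets.

Identify $Y$ with a set of representatives, and put
$$E_j=\{(y,i,z): y,z\in Y,\ f_i(y)\sim_jz\}.$$
These sets decrease with $j$ and have at most $k^3$ members. So $E_{j-1}=E_j$ for some $j$ with $k\le j<r$. Fix this $j$, and write $y\rightsquigarrow z$ if $(y,i,z)\in E_j$ for some $i$. Since $E_{j-1}=E_j$, this reflexive relation depends only on the $\sim_j$-classes of $y$ and $z$.

If $y\rightsquigarrow z$ and $y\rightsquigarrow z'$, then $z\rightsquigarrow z'$ or $z'\rightsquigarrow z$. To see this, let $f_a(y)\sim_jz$ and $f_b(y)\sim_jz'$. By (4) and symmetry we may assume $f_b(y)=f_c(f_a(y))$. Then $f_c(z)\sim_{j-1}z'$, so $(z,c,z')\in E_{j-1}=E_j$.

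The relation has no cycle through $2\le l\le k$ distinct classes. Following such a cycle from $y$ would give a composition $g$ of $l$ of the maps $f_i$ with $g(y)\sim_{j-l+1}y$. Then $g(y)\in\mathrm{Anc}(y)$ has the number of $y$, so $g(y)=y$. Each $f_i$ returns its argument or an older element. Hence every map in the composition fixes $y$, and the classes are not distinct.

For $y\in Y/{\sim_j}$, let $S(y)=\{z:y\rightsquigarrow z\}$. This set is visible. Order $Y/{\sim_j}$ linearly so that $\rightsquigarrow$ never increases. If $S(y)\setminus\{y\}$ has a greatest element $z$, then it is contained in $S(z)$, and we make $S(y)$ a child of $S(z)$. If it is empty, we attach $S(y)$ to an empty root. The sets containing $z$ then form a subtree with top $S(z)$.

Finally, take a subset of a bag whose image lies in $Y$, and let $x$ be its youngest element. Let $y\in Y$ represent $x$. Each element of the subset is some $f_i(x)$, and $f_i(x)\sim_{r-1}f_i(y)$. So the image of the subset modulo $\sim_j$ lies in $S(y)$. This proves the claim.

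*Step 4: the structure.* We select some regions to *keep*. The region of the root is kept. For each kept region, group its exits by the images of their goals modulo $\sim_r$, and keep the region of one exit from each group. Let $\mathfrak B$ be the image modulo $\sim_r$ of the elements and facts of the kept nodes.

Let $C_j$ be the largest number of $\sim_j$-classes that meet the bags of one region. At most $k$ elements of these bags are born outside the region. Therefore
$$C_0\le k+k^{r+k}(H+1)^m,\qquad C_{j+1}\le k+C_j^{\,k},$$
and $C=C_r$ is at most $\exp_2(\mathrm{poly}(m))$. A region contributes at most $sC^k$ facts to $\mathfrak B$, and has at most $sC^k$ kept exits.

All members of a class are born in the same region $R$. By (R5) and (2), every fact with this class as a source comes from $R$ or from the region of a kept exit of $R$. So its degree is at most $(1+sC^k)\,sC^k$.

*Step 5: Verifier wins on $\mathfrak B$.* She maintains that the current atom $X(\bar a)$ is over a visible set and lies in $W$, and that each atom of the play dominates the next. The guard of the current atom, if it has one, is true in $\mathfrak B$, because it belonged to the preceding move.

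Suppose that she owns $X$. If $X$ has a guard, take a kept node contributing that fact. If $X$ is unary, take the birth node of a representative of its argument that lies in a kept bag. If $X$ is nullary, take the root. By Step 2 and (R6), this node has a child whose goal has image $X(\bar a)$. If the child is not kept, it is an exit, and a kept exit has a goal with the same image. She plays the image of the instance given by (R5) at the kept node. This move is legal, and all its predicate atoms are dominated by $X(\bar a)$.

Suppose that Falsifier owns $X$ and plays an instance $\Gamma\theta$. Each atom of $\Gamma\theta$ is over a visible set, since it is a fact, is guarded by a fact, or involves at most one element. Apply Step 3 to the values of $\theta$, including $\bar a$, and work modulo $\sim_j$. For each atom of $\Gamma\theta$, fix a set of the tree that contains its arguments.

Start at a set containing $\bar a$. By (R2), $X(\bar a)$ dominates a component $u$ of $\Gamma[\bar a/\bar x]$. While $u$ is non-ground, substitute those of its variables whose $\theta$-values lie in the current set, and replace $u$ by the component given by (R3).

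If $u$ is still non-ground, each of its atoms has a variable whose value is outside the current set. Two atoms sharing such a variable have their fixed sets in the same direction from the current set. As $u$ is connected, this direction is the same for all its atoms. The elements already occurring in $u$ lie both in the current set and in a set in that direction, so they lie in the neighbouring set. Move to this neighbour and repeat. Each move brings us closer to the fixed sets of all remaining atoms, so the process stops.

We obtain an atom of $\Gamma\theta$ that is dominated by $X(\bar a)$ modulo $\sim_j$. By Step 2, the same holds modulo $\sim_r$. By (R1), this atom is neither a fact of $\mathfrak B$ nor a true equality. It is therefore a predicate atom, and Verifier chooses it.

Verifier is thus never stuck. If the least priority occurring infinitely often in a play were an odd $p$, the ordinals $\rho(u,p)$ along the play would eventually never increase, and would decrease infinitely often. Hence she wins. ∎

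**Corollary 1.** *A relational GNFP sentence $\varphi$ with a locally finite model has a model in which every element occurs in at most $\exp_3(\mathrm{poly}(|\varphi|))$ facts.*

**Proof.** Make every place a source. The system of Lemma 1 then has no passive variables, so it is forward, and $m=2^{\mathrm{poly}(|\varphi|)}$. Apply Theorems 1 and 4. ∎

We now return to actions. Let $\varphi$ be a μDPL formula and $Pr(\varphi)$ its set of primitive actions. The *profile* of an event $e$ is $\mathrm{act}(e)\cap Pr(\varphi)$. It determines which action terms of $\varphi$ contain $e$.

Let $\Theta$ be a non-empty set of profiles. We use a unary relation for each proposition of $\varphi$. For each $\tau\in\Theta$ and $\epsilon\in\{+,-\}$, we add a unary relation $Q_{\tau,\epsilon}$ and a binary relation $R_{\tau,\epsilon}$. The only sources are the first places of the binary relations.

A $V$-structure whose set of profiles is $\Theta$ has a *relational form* on its worlds. There $Q_{\tau,\epsilon}(w)$ holds if some event of profile $\tau$ has status $\epsilon$ at $w$, where $+$ means permitted and $-$ forbidden. The fact $R_{\tau,\epsilon}(w,w')$ holds if some such event leads to $w'$. Every relational form satisfies, for all $\tau\in\Theta$ and both $\epsilon$,

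$$Q_{\tau,+}(x)\vee Q_{\tau,-}(x),\qquad R_{\tau,\epsilon}(x,y)\to Q_{\tau,\epsilon}(x). \tag{5}$$

**Lemma 2.** *For each $\Theta$ one can compute, in time exponential in $|\varphi|$, a forward system $\Sigma_\Theta$ with $k$ polynomial in $|\varphi|$, such that:*

1. *if $\varphi$ is globally satisfiable, some $\Sigma_\Theta$ has a finitely branching model;*
2. *if some $\Sigma_\Theta$ has a model with all degrees at most $d$, then $\varphi$ is satisfiable in every vocabulary containing its symbols and at least $2|Pr(\varphi)|+2\lceil\log_2(d+2)\rceil$ fresh actions.*

**Proof.** Use the standard translation of $\varphi$ into fixpoint logic, with the following clauses.

- The programs $\alpha$, $\alpha^+$ and $\alpha^-$ become disjunctions of atoms $R_{\tau,\epsilon}(x,y)$.
- $\mathsf P_w(\alpha)$ becomes $\bigvee_\tau Q_{\tau,+}(x)$, and $\mathsf P(\alpha)$ becomes $\neg\bigvee_\tau Q_{\tau,-}(x)$, where $\tau$ ranges over the profiles in $\Theta$ that satisfy $\alpha$.
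- An equation becomes its truth value, which is determined by $\Theta$.
- ${\sim}\xi$ becomes $\bigvee_{\tau,\epsilon}\big(R_{\tau,\epsilon}(x,y)\wedge\neg\xi(x,y)\big)$.
- $\psi?;\xi$ and $\xi;\psi?$ become the conjunctions of $\xi(x,y)$ with $\neg\neg\psi(x)$ and with $\neg\neg\psi(y)$, respectively.

Take the GNFP sentence saying that $\varphi$ holds somewhere and that (5) is nowhere violated, writing the second part as one negated disjunction. Let $\Sigma_\Theta$ be the system constructed from it as in Lemma 1. Only disjunctions are exponentially long, so the system has exponential size and each move has polynomial size.

The only predicates of arity 2 come from actions ${\sim}\xi$. Their passive variable is $y$, and their moves are the disjuncts of $\xi(x,y)$. By induction on $\xi$, the variable $y$ occurs in these only as the second argument of binary atoms and in unary predicate atoms. So $\Sigma_\Theta$ is forward.

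The translation preserves truth between a $V$-structure and its relational form, whose degrees are at most $|\mathcal E|$. This proves 1.

For 2, take the elements of the model as worlds and $\Theta\times\{1,\dots,d+2\}$ as events. Number the facts with source $w$. If the $i$-th is $R_{\tau,\epsilon}(w,w')$, let $(\tau,i)$ lead from $w$ to $w'$ and have status $\epsilon$ at $w$. There are no other transitions. For each $\tau$, at least two events remain unused at $w$. By (5), we can give statuses to the unused events so that the statuses of profile $\tau$ at $w$ are exactly those $\epsilon$ with $Q_{\tau,\epsilon}(w)$.

Take $|Pr(\varphi)|+\lceil\log_2(d+2)\rceil$ disjoint pairs of fresh actions. Give the events distinct codes, each consisting of one action from every pair. Let $\mathrm{act}(\tau,i)$ be $\tau$ together with the code of $(\tau,i)$. These sets are non-empty and pairwise incomparable. We have therefore defined a $V$-structure, and its relational form is the given model. ∎

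**Corollary 2.** *There is a polynomial $q$ such that a μDPL formula $\varphi$ is globally valid if and only if it is valid in the vocabulary consisting of its own actions and $\exp_2(q(|\varphi|))$ fresh ones.*

**Proof.** Suppose that $\neg\varphi$ is globally satisfiable. By Lemma 2(1) and Theorems 1 and 4, one of its systems has a model with degrees at most $\exp_3(\mathrm{poly}(|\varphi|))$. Apply Lemma 2(2). The converse is immediate. ∎

## 5 Time Complexity

Corollary 2 alone does not give a decision procedure, because the local problem is undecidable. The argument for this is essentially Harel's [17].

**Theorem 5.** *Validity of μDPL formulae is undecidable in every fixed vocabulary with at least two actions.*

**Proof.** For $i=1,2$, let $\alpha_i$ be the meet of the $i$-th primitive action with the complements of all the others. It contains at most one event, so it denotes a partial function on worlds. The formula
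$$[\mathbf U^*]\langle(\alpha_1;\alpha_2)\cap(\alpha_2;\alpha_1)\rangle\top$$
makes these functions total and commuting on the reachable worlds.

Given a finite set of tiles, add that each reachable world carries exactly one tile, which matches those of its two successors. A model then yields a tiling of $\mathbb N^2$. Conversely, a tiling yields a model with two events. The tiling problem is undecidable [5]. ∎

Both lower bounds below use a familiar device for comparing addresses by intersection (compare [19, 11]). Fix $n$, an action $\mathsf t$ and propositions $c_1,\dots,c_n$. The *cells* of a world are its $\mathsf t^n$-successors, and the $c_i$ spell the *address* of a cell. The usual binary-tree formula, of size polynomial in $n$, forces a world to have cells with all $2^n$ addresses. We also require each cell to carry exactly one letter of a fixed alphabet.

For a program $\pi$, put $\hat\pi=(\mathsf t^\smile)^n;\pi;\mathsf t^n$ and $\mathrm{eq}_i=(c_i?;\hat\pi;c_i?)\cup(\neg c_i?;\hat\pi;\neg c_i?)$. Define
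$$\mathrm{same}(\pi)=\bigcap_i\mathrm{eq}_i,\qquad
\mathrm{next}(\pi)=\bigcup_j\Big(\bigcap_{i<j}(c_i?;\hat\pi;\neg c_i?)\cap(\neg c_j?;\hat\pi;c_j?)\cap\bigcap_{i>j}\mathrm{eq}_i\Big).$$

If $\pi$ relates $w$ to $w'$, these programs relate each cell of $w$ to all cells of $w'$ with the same address and with the next address, respectively. If each cell of $w$ belongs to $w$ alone, they relate it to nothing but such cells of the $\pi$-successors of $w$.

A box over $\mathrm{same}(\top?)$ makes cells with equal addresses agree, so that the world *stores* a word of length $2^n$. Further boxes can impose any condition on a few consecutive letters of this word and the corresponding letters of the words stored by its $\pi$-successors. In particular, they can express one step of a Turing machine, or binary increment with the carries included in the letters. These conditions are enforced in every model, since additional related pairs only add constraints.

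**Theorem 6.** *Global validity in μDPL is 2EXPTIME-complete. So is satisfiability of relational GNFP sentences over locally finite structures, or equivalently over structures of bounded degree.*

**Proof.** By Theorems 1, 2 and 4, the existence of a finitely branching model of a forward system is decidable in time $2^{\mathrm{poly}(m)}$. For the systems of Lemmas 1 and 2, this is doubly exponential in the length of the formula. For μDPL we test each of the doubly exponentially many sets $\Theta$. By Lemma 2 and Theorem 4, this decides global satisfiability.

The guarded fragment has the finite model property and a 2EXPTIME-hard satisfiability problem [14]. Its sentences translate into GNFP in polynomial time [2]. This gives the lower bound for GNFP.

For μDPL, take an alternating machine that works in space $2^n$, makes binary choices and halts on all branches. Use one action for each choice. Require the initial world to store the initial configuration, and each step along these actions to lead to a world storing the corresponding successor configuration. Require both successors at universal configurations and at least one at existential ones, and forbid rejecting configurations.

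Any model of this formula yields an accepting computation tree. Conversely, such a tree, with separate cells for each node, is a finite relational model, and Lemma 2(2) turns it into a $V$-structure. Alternating exponential space equals 2EXPTIME [10], which is closed under complement. ∎

**Theorem 7.** *There are globally satisfiable μDPL formulae $\lambda_n$, of size polynomial in $n$, with no model in any vocabulary of fewer than $\exp_2(n)$ actions.*

**Proof.** Put $K=\exp_2(n)-1$, and use actions $\mathsf a,\mathsf l,\mathsf r$ besides $\mathsf t$. Let $\mathit{zero}$ say that all cells hold the digit 0. The formula $\lambda_n$ says the following of the initial world.

1. Each $\mathsf a$-successor stores a number in $\{0,\dots,K\}$, and one of them stores $K$.
2. An $\mathsf l$-step or $\mathsf r$-step from an $\mathsf a$-successor increments the stored number modulo $K+1$.
3. $[(\mathsf a;\neg\mathit{zero}?)\cap{\sim}(\mathsf a;\mathsf x)]\bot$ holds for $\mathsf x=\mathsf l$ and for $\mathsf x=\mathsf r$.
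4. Each $\mathsf a$-successor storing 0 satisfies $\mu Z.[\mathsf r^*][\mathsf l][\mathsf r^\smile][(\mathsf l^\smile)^*](\mathit{zero}\to Z)$.

For a model, take the full binary tree of height $K$, with each node storing its height. Left and right children point to their parent by $\mathsf l$ and $\mathsf r$, respectively. The initial world points by $\mathsf a$ to every node. The modalities in 4 lead from a leaf to only one leaf, the next one, so 4 holds. By Lemma 2(2), $\lambda_n$ is globally satisfiable.

In any model, conditions 1–3 give a map from this tree to the $\mathsf a$-successors that preserves $\mathsf l$, $\mathsf r$ and the stored numbers. By 4, the images of consecutive leaves enter the fixpoint at strictly decreasing stages. They are therefore distinct, and the initial world has at least $2^K$ successors. Since $|\mathcal E|<2^{|\Delta_0|}$, we get $|\Delta_0|>K$. ∎

Read as GNFP sentences over four binary relations and the propositions, the same formulae show that the triply exponential bound of Corollary 1 is optimal.

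We end with three examples. First, consider
$$(\mu Z.[\mathbf U]Z)\wedge\langle\mathbf U\rangle\top\ \to\ \langle{\sim}(\mathbf U;\mathbf U)\rangle\top.$$
It says that a terminating system that can move has a step which cannot be split into two. It is globally valid. Otherwise each successor of the current world would be reached from another successor, and finitely many successors would contain a cycle. It fails with infinite branching: let a world point to every natural number, and let $i+1$ point to $i$. This is the situation that condition (b) excludes.

Second, $[\mathbf U^*](\langle\mathbf U\rangle\top\wedge\mu Z.[\mathbf U^\smile]Z)$ holds on the natural numbers with successor, but in no finite structure. So global validity lies strictly between unrestricted validity and finite validity.

Third, Theorems 1 and 4 together fail without the forward hypothesis. Allow converse under complement, and consider
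$$\langle\mathsf a\rangle\top\wedge[\mathbf U^*]\Big([\mathsf a\cap{\sim}(\mathsf b;\mathsf a)]\bot\ \wedge\ [(\mathsf a\cup\mathsf c)\cap{\sim}(\mathsf d^\smile\cup(\mathsf c;\mathsf d^\smile))]\bot\ \wedge\ \mu Z.[(\mathsf b\cup\mathsf d)^\smile]Z\Big).$$
It has a finitely branching relational model on worlds $u_i,w_i$ for $i\ge0$. There $\mathsf d$ leads from $u_i$ to $u_{i+1}$ and to $w_i$. From $w_i$, the action $\mathsf b$ leads to $w_{i+1}$, the action $\mathsf a$ to $u_0$, and the action $\mathsf c$ to $u_1,\dots,u_i$.

In any model there is a world $y$ and an infinite $\mathsf b$-path of distinct worlds $w_i$, each with an $\mathsf a$-step to $y$. Suppose that branching is bounded by $D$. For each $i$, the second box gives a $\mathsf d$-path from $y$ that runs through $\mathsf c$-successors of $w_i$ until it reaches $w_i$. This path has no repetitions, so it has length at most $D+1$. But only finitely many worlds lie within $D+1$ steps of $y$. Hence the formula has no model of bounded branching.

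## 6 Further Remarks

For μDPL, reasoning about all finite vocabularies at once is decidable, although reasoning about a single vocabulary with two or more actions is not. This is consistent with Corollary 2. The undecidability proof names every primitive action in order to obtain deterministic programs, whereas the fresh actions of the corollary do not occur in the formula.

Theorems 1, 2 and 4 allow any choice of sources. They therefore also cover specifications in which only some relations must branch finitely, as long as the resulting system is forward. Our results do not cover converse under complement, or iteration under intersection or complement. In the first of these cases, the last example shows that finite branching and bounded branching give different satisfiability problems.
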